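\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ter}{\mathrm{ter}}
\newcommand{\AR}{\widetilde{R}}

\title{A Local--Global Principle for the Exponent of\\ Ternary Matrix Multiplication Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the asymptotic power of bilinear schemes with coefficients in $\{-1,0,1\}$. For every integer 3-tensor, the ternary asymptotic rank equals the largest of its asymptotic ranks over the rings of $p$-adic integers and over the real interval $[-1,1]$. The proof merges unrelated local schemes into one exact ternary scheme. For matrix multiplication, the ternary exponent is therefore the larger of two numbers: the integer exponent, and the exponent of real $n\times n$ schemes whose growth factor is at most $n^3$ times their rank. A unimodular change of basis cannot lower it. For polynomially large batches of products, ternary schemes reach the integer exponent up to any fixed $\varepsilon>0$. Whether the two exponents agree for a single product is left open.
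\end{abstract}

\section{Introduction}

Strassen's scheme~\cite{strassen69} and Laderman's scheme~\cite{laderman} use only the coefficients $-1$, $0$ and $1$. Such \emph{ternary} schemes are valid over every ring and need no multiplications by constants. They are also the natural input for common subexpression elimination (CSE). Perminov~\cite{perminov58} combined a ternary flip-graph walk with CSE to obtain a rank-23 scheme for $3\times3$ matrices with 58 additions. The count has since fallen to 56~\cite{sun} and 55~\cite{ki}, and to 51 after a unimodular change of basis~\cite{sp}. Behind this line of work lies the question of how much a search gives up by admitting only ternary coefficients.

The available evidence is experimental. In a catalogue of 680 formats, the recorded scheme is ternary for 276, integer but not ternary for 117, and rational for 287~\cite{perminovcat}. Conversion between coefficient sets is attempted one scheme at a time, by discretizing a numerical solution~\cite{smirnov}, by assigning signs to a solution modulo 2~\cite{hks,perminovmeta}, or by Hensel lifting and rational reconstruction~\cite{km}. Each of these steps can fail. On the asymptotic side, the exponent is unchanged by field extensions~\cite{schoenhage} and is at most $9/4$ over $\mathbb{C}$~\cite{openai}. Li~\cite{li} proves this bound over every field and indicates how to obtain it over $\Z$. These statements do not control the size of the coefficients. The closest result with such control concerns matrices: a Boolean matrix of rank $r$ is a signed sum of $O(r\log r)$ all-ones rectangles~\cite{hls}.

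This work gives an exact characterization at the level of exponents. The starting point is that $-1$, $0$ and $1$ are the only rational numbers that lie in $[-1,1]$ and are $p$-adic integers for every prime $p$. A ternary scheme thus solves one \emph{local} problem over the reals and one for each prime. The main result (Theorem~\ref{thm:main}) is the asymptotic converse, for every integer 3-tensor: it suffices to solve the local problems separately. For matrix multiplication it reads
\[
\omega_{\ter}=\max\{\omega_\infty,\ \omega_2,\ \omega_3,\ \omega_5,\ \dots\}=\max\{\omega_\infty,\ \omega_{\Z}\},
\]
where the subscripts $\ter$, $\infty$ and $p$ refer to ternary coefficients, coefficients in $[-1,1]$ and $p$-adic integer coefficients. The number $\omega_\infty$ is then expressed through a growth factor from numerical error analysis (Theorem~\ref{thm:growth}). It follows that a unimodular change of basis does not lower the ternary exponent (Theorem~\ref{thm:basis}), and that the ternary restriction does not affect the amortized exponent of large batches (Theorem~\ref{thm:batch}).

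\section{Methodology}

\subsection{Schemes and Coefficient Sets}

Throughout, $T$ is a nonzero three-way array of integers. A \emph{scheme of rank $r$} for $T$ is an identity
\[
T=\sum_{l=1}^{r}u_l\otimes v_l\otimes w_l .
\]
It is a scheme \emph{over $A$} if all entries of the factors $u_l,v_l,w_l$ lie in the set $A$. The least such $r$ is denoted $R_A(T)$. Besides $\Z$ and $\Q$, the following coefficient sets are used:
\begin{itemize}
\item $\{-1,0,1\}$, with rank $R_{\ter}$;
\item the interval $[-1,1]$, with rank $R_\infty$ (these schemes are called \emph{bounded});
\item the ring of $p$-adic integers, with rank $R_p$;
\item the ring $\Z_{(p)}$ of fractions whose denominator is prime to $p$.
\end{itemize}
Each set is closed under multiplication, so $R_A$ is submultiplicative under Kronecker products. The \emph{asymptotic rank}
\[
\AR_A(T)=\lim_{k\to\infty}R_A(T^{\otimes k})^{1/k}=\inf_k R_A(T^{\otimes k})^{1/k}
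\]
therefore exists and satisfies $\AR_A(T^{\otimes m})=\AR_A(T)^m$.

The tensor of $n\times n$ matrix multiplication is $M_n=\sum_{i,j,k}E_{ij}\otimes E_{jk}\otimes E_{ki}$, where $E_{ij}$ are the matrix units and $n\ge2$. One has $M_n\otimes M_m=M_{nm}$ up to the order of coordinates. Deleting coordinates turns a scheme for $M_{n+1}$ into a scheme for $M_n$ over the same set. Hence $\AR_A(M_n)=n^{\omega_A}$ for all $n$, where $\omega_A=\inf_n\log_nR_A(M_n)$ is the \emph{exponent over $A$}.

\subsection{Rational Schemes}

The following standard fact (see~\cite{schoenhage,strassen88}) supplies a rational scheme whenever a $p$-adic one is available.

\begin{lemma}\label{lem:field}
For every prime $p$, $\AR_\Q(T)\le\AR_p(T)$.
\end{lemma}

\begin{proof}
Let $T$ have a $p$-adic scheme of rank $r$. The scheme equations have rational coefficients, so by the Nullstellensatz they have a solution in a number field $L$. Fix a $\Q$-basis $\beta_1,\dots,\beta_g$ of $L$ and a $\Q$-linear map $\pi\colon L\to\Q$ with $\pi(1)=1$. Apply $\pi$ entrywise to the $k$-th power of the scheme. A term with $u=\sum_i\beta_iu^{(i)}$ and $v=\sum_j\beta_jv^{(j)}$ becomes
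\[
\sum_{i,j}u^{(i)}\otimes v^{(j)}\otimes\pi(\beta_i\beta_jw).
\]
Thus $R_\Q(T^{\otimes k})\le g^2r^k$, and $\AR_\Q(T)\le R_p(T)$. Applying this to the powers of $T$ gives the claim.
\end{proof}

\subsection{Tracking Multipliers}

Schemes are merged by expanding $T^{\otimes k}$ one factor at a time. Every term carries a positive integer \emph{multiplier}, and its value decides which scheme is used on the next factor. A weight function controls the number of terms.

\begin{lemma}\label{lem:mult}
Let $A$ be one of the coefficient sets above. Let $\mathcal K$ be a finite set of positive integers containing $1$, let $\varphi\colon\mathcal K\to(0,\infty)$, and let $\rho>0$. Suppose that for each $K\in\mathcal K$ there is an identity
\[
K\,T=\sum_jK_j\,t_j\qquad\text{with}\qquad\sum_j\varphi(K_j)\le\rho\,\varphi(K),
\]
where $K_j\in\mathcal K$ and each $t_j$ is a product of three vectors over $A$. Then $R_A(T^{\otimes k})=O(\rho^k)$.
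\end{lemma}

\begin{proof}
By induction on $k$, there is an expansion $T^{\otimes k}=\sum_iK_it_i$ of the same form with $\sum_i\varphi(K_i)\le\rho^k\varphi(1)$. For the induction step, write $T^{\otimes(k+1)}=\sum_it_i\otimes(K_iT)$ and substitute the identity for $K_iT$. The expansion has at most $\rho^k\varphi(1)/\min\varphi$ terms. Replacing $K_it_i$ by $K_i$ copies of $t_i$ multiplies this number by at most $\max\mathcal K$, which does not depend on $k$.
\end{proof}

In both applications, $\varphi$ is a small power of an absolute value, first $p$-adic and then real.

\section{Conversion Algorithm}
\label{sec:algorithm}

The conversion has three phases. Phase 1 builds an integer scheme from $p$-adic ones. Phases 2 and 3 then alternate, as shown in Algorithm~\ref{alg:merge}. The integer scheme may increase the multiplier of a term. Once the multiplier is large, the bounded scheme can be rounded with a small error, and the multiplier falls again. In this section $N$ is the number of entries of $T$, and $\ell=\lceil\log_2(2N)\rceil$.

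\begin{algorithm}[H]
\caption{Merging an integer scheme and a bounded scheme}
\label{alg:merge}
\KwIn{an integer scheme for $T$ with coefficients below $2^b$ in absolute value, a bounded scheme for $T$, and an integer $k\ge1$.}
\KwOut{a ternary scheme for $T^{\otimes k}$.}
\BlankLine
$h\leftarrow3b\ell$\;
start with the list consisting of the pair $(0,1)$\tcp*{$(e,t)$ stands for $2^et$}
\For{$i=1$ \KwTo $k$}{
  \ForEach{pair $(e,t)$ present at the start of this round}{
    \eIf{$e<h$}{
      write $2^eT=\sum_j2^{e_j}t_j$ by Phase 2\;
    }{
      write $2^eT=\sum_j2^{e_j}t_j$ by Phase 3\;
    }
    replace $(e,t)$ by the pairs $(e_j,t\otimes t_j)$\;
  }
}
output $2^e$ copies of $t$ for every pair $(e,t)$\;
\end{algorithm}

\medskip
\noindent\textbf{Phase 1 (remove denominators):} the primes in the denominators of a rational scheme are treated one at a time. The results are combined through coprime denominators, a device used by Cantor and Kaltofen~\cite{ck} for polynomial multiplication.

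\begin{proposition}\label{prop:integer}
Let $D$ be a positive integer with $R_\Z(DT)\le r$. If $R_p(T)\le r$ for every prime $p$ dividing $D$, then $\AR_\Z(T)\le2r$.
\end{proposition}

\begin{proof}
Let $p^c$, with $c\ge1$, be the exact power of a prime $p$ dividing $D$. Then $p^cT$ is a sum of $r$ terms over $\Z_{(p)}$. Replace the coefficients of the $p$-adic scheme by integers congruent to them modulo $p^{c\ell}$. This gives
\begin{equation}\label{eq:padic}
T=S+p^{c\ell}E,
\end{equation}
where $S$ is a sum of $r$ integer terms and $E$ is an integer tensor. Written entry by entry, $E$ is a sum of at most $N$ integer terms.

Apply Lemma~\ref{lem:mult} with $A=\Z_{(p)}$, $\mathcal K=\{p^e:0\le e<c+c\ell\}$ and $\varphi(p^e)=2^{-e/c}$.
\begin{itemize}
\item If $e\ge c$, then $p^eT=p^{e-c}(p^cT)$ has $r$ terms with multiplier $p^{e-c}$. Their total weight is $2r\varphi(p^e)$.
\item If $e<c$, then~\eqref{eq:padic} gives $r$ terms with multiplier $p^e$ and at most $N$ terms with multiplier $p^{e+c\ell}$. Their total weight is at most $(r+N2^{-\ell})\varphi(p^e)\le2r\varphi(p^e)$.
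\end{itemize}
So $T^{\otimes k}$ has rank $O((2r)^k)$ over $\Z_{(p)}$. After clearing denominators, $D_{p,k}T^{\otimes k}$ has integer rank $O((2r)^k)$ for some integer $D_{p,k}$ prime to $p$.

The tensor $D^kT^{\otimes k}$ has integer rank at most $r^k$. The numbers $D^k$ and $D_{p,k}$, for $p\mid D$, have greatest common divisor $1$. An integer combination of the corresponding schemes is therefore a scheme for $T^{\otimes k}$ with $O((2r)^k)$ terms.
\end{proof}

\noindent\textbf{Phase 2 (expand the integer scheme):} let $T$ have an integer scheme of rank $r$ with coefficients below $2^b$ in absolute value, where $b\ge1$ is an integer. Taking binary digits with the sign of each entry writes every factor as $\sum_{i=0}^{b-1}2^iu^{(i)}$ with ternary vectors $u^{(i)}$. Multiplying out gives
\begin{equation}\label{eq:digits}
2^eT=\sum_{j=1}^{rb^3}2^{e_j}t_j,\qquad e\le e_j<e+3b,
\end{equation}
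where each $t_j$ has ternary factors.

\medskip
\noindent\textbf{Phase 3 (round the bounded scheme):} let $T$ have a bounded scheme of rank $r$, and let $e\ge3$. Every factor is a convergent series $\sum_{i\ge1}2^{-i}u^{(i)}$ with ternary vectors $u^{(i)}$. Multiply out and keep the terms whose multiplier is an integer:
\begin{equation}\label{eq:round}
2^eT=\sum_{l=1}^r\ \sum_{i_1+i_2+i_3\le e}2^{e-i_1-i_2-i_3}\,u_l^{(i_1)}\otimes v_l^{(i_2)}\otimes w_l^{(i_3)}\ +\ E .
\end{equation}
The double sum has $r\binom e3$ terms. The remainder $E$ is a difference of two integer tensors, so it is an integer tensor. Its entries are bounded in absolute value by
\[
r\sum_{j>e}\binom{j-1}{2}2^{e-j}=r\left(1+e+\binom e2\right)\le re^2 .
\]
(The sum is $2^e$ times the probability of fewer than three heads in $e$ fair coin tosses.) Hence $E$ is a sum of at most $Nre^2$ tensors with a single nonzero entry $\pm1$. These are added to the expansion with multiplier $1$, so the rounding error is corrected exactly.

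The correction terms are numerous. The next proof shows that their weight is small.

\begin{proposition}\label{prop:ternary}
Suppose that $T$ has a bounded scheme of rank at most $r$, and an integer scheme of rank at most $r$ with coefficients below $2^b$ in absolute value. Then
\[
\AR_{\ter}(T)\le(6b\ell)^3\,r .
\]
\end{proposition}

\begin{proof}
Put $h=3b\ell$. Apply Lemma~\ref{lem:mult} with $A=\{-1,0,1\}$, $\mathcal K=\{2^e:0\le e<2h\}$ and $\varphi(2^e)=2^{e/(3b)}$.

If $e<h$, use~\eqref{eq:digits}. Then $e_j<h+3b\le2h$, and each term has weight at most $2\varphi(2^e)$. The total weight is at most $2rb^3\varphi(2^e)$.

If $h\le e<2h$, use~\eqref{eq:round}. All new multipliers are powers of two between $1$ and $2^e$. Each correction term has weight $1$, while $\varphi(2^e)\ge2^\ell\ge N$. The total weight is therefore at most
\[
r\binom e3\varphi(2^e)+Nre^2\le r\left(\binom e3+e^2\right)\varphi(2^e)\le re^3\varphi(2^e).
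\]
In both cases the hypothesis of the lemma holds with $\rho=(2h)^3r$.
\end{proof}

\section{The Exponent of Ternary Schemes}

\subsection{Local--Global Principle}

On Kronecker powers, the overheads in Section~\ref{sec:algorithm} grow only polynomially. They disappear from the asymptotic rank, as the overhead of interpolation does in Bini's treatment of approximate algorithms~\cite{bini}.

\begin{theorem}\label{thm:main}
For every nonzero integer 3-tensor $T$,
\[
\AR_\Z(T)=\max_{p\ \mathrm{prime}}\AR_p(T)
\qquad\text{and}\qquad
\AR_{\ter}(T)=\max\bigl\{\AR_\infty(T),\ \AR_\Z(T)\bigr\}.
\]
In particular, $\omega_\Z=\max_p\omega_p$ and $\omega_{\ter}=\max\{\omega_\infty,\omega_\Z\}$.
\end{theorem}

\begin{proof}
In both formulas the inequality ``$\ge$'' follows from the inclusions between coefficient sets.

Let $\rho>\sup_p\AR_p(T)$. By Lemma~\ref{lem:field}, some power $T^{\otimes m}$ has a rational scheme of rank at most $\rho^m$. Hence $R_\Z(DT^{\otimes m})\le\rho^m$ for some positive integer $D$, and $R_\Z(D^jT^{\otimes mj})\le\rho^{mj}$ for all $j$. Only finitely many primes divide $D$. For large $j$, all of them satisfy $R_p(T^{\otimes mj})\le\rho^{mj}$. Proposition~\ref{prop:integer} gives $\AR_\Z(T)^{mj}\le2\rho^{mj}$. Letting $j\to\infty$ yields $\AR_\Z(T)\le\rho$.

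To see that the supremum is attained, note that a rational scheme is a $p$-adic scheme for all but finitely many $p$. So for each $\eta>0$, only finitely many of the numbers $\AR_p(T)$ exceed $\AR_\Q(T)+\eta$. By Lemma~\ref{lem:field}, none of them is below $\AR_\Q(T)$. They therefore have a largest value.

Now let $\rho>\max\{\AR_\infty(T),\AR_\Z(T)\}$. Some power $T^{\otimes m}$ has a bounded scheme and an integer scheme, both of rank at most $\rho^m$. Apply Proposition~\ref{prop:ternary} to their $j$-th powers, for which $b=O(j)$ and $\ell=O(j)$. This gives
\[
\AR_{\ter}(T)^{mj}\le O(j^6)\,\rho^{mj}.
\]
Letting $j\to\infty$ yields $\AR_{\ter}(T)\le\rho$.
\end{proof}

The passage to powers is necessary. The $2\times2\times1$ tensor
\[
\begin{bmatrix}2&0\\0&1\end{bmatrix}=(1,1)\otimes(1,\tfrac12)+(1,-1)\otimes(1,-\tfrac12)
\]
has integer rank 2 and bounded rank 2. After normalizing signs, a ternary scheme with two terms would have the form $(1,x)\otimes(1,y)+(1,-x)\otimes(1,-y)$ with $2xy=1$, which is impossible. So the ternary rank is 3, while the ternary asymptotic rank is 2 by Theorem~\ref{thm:main}.

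\subsection{Growth Factor}

The \emph{growth factor} of a real scheme is
\[
\gamma=\sum_l\|u_l\|\,\|v_l\|\,\|w_l\|,
\]
where $\|\cdot\|$ is the Frobenius norm. It is multiplicative under Kronecker products, and it is used to bound rounding errors~\cite{dailim,dps}. For matrix multiplication it accounts for the whole real condition.

\begin{theorem}\label{thm:growth}
If $M_n$ has a real scheme of rank $r$ and growth factor $\gamma$, then
\begin{equation}\label{eq:growth}
n^{\omega_\infty}\le\max\{r,\ \gamma/n^3\}.
\end{equation}
Consequently,
\[
\omega_{\ter}=\max\Bigl\{\omega_\Z,\ \inf\log_nr\Bigr\},
\]
where the infimum runs over all $n\ge2$ and all real schemes for $M_n$ with $\gamma\le n^3r$.
\end{theorem}

\begin{proof}
The $k$-th power of the scheme has size $m=n^k$, rank $r^k$ and growth factor $\gamma^k$. For orthogonal $m\times m$ matrices $P_1,P_2,P_3$, the map
\begin{equation}\label{eq:sandwich}
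u\otimes v\otimes w\ \longmapsto\ P_1uP_2^{\top}\otimes P_2vP_3^{\top}\otimes P_3wP_1^{\top}
\end{equation}
fixes $M_m$. By Lemma~\ref{lem:flat} in the appendix, the $P_i$ can be chosen so that every entry of the image of each factor $X$ is $O(k)\|X\|/m$.

Let $z_l$ be the product of the largest absolute entries of the three factors of the $l$-th new term. Then $\sum_lz_l\le O(k^3)\gamma^k/m^3$. After rescaling its factors, the $l$-th term is a sum of $\lceil z_l\rceil$ equal bounded terms. Thus
\[
R_\infty(M_m)\le r^k+O(k^3)\,(\gamma/n^3)^k,
\]
and~\eqref{eq:growth} follows by taking $k$-th roots.

By~\eqref{eq:growth}, the infimum in the theorem is at least $\omega_\infty$. Every factor of a bounded scheme has norm at most $n$, so bounded schemes satisfy $\gamma\le n^3r$. Hence the infimum equals $\omega_\infty$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

A gap between the ternary and integer exponents would force nearly optimal ternary schemes to be almost dense.

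\begin{corollary}\label{cor:sparse}
Suppose that there is $\delta>0$ with the following property. For every $\eta>0$, some $M_n$ has a ternary scheme of rank at most $n^{\omega_{\ter}+\eta}$ with at most $n^{\omega_{\ter}+2-\delta}$ nonzero coefficients. Then $\omega_{\ter}=\omega_\Z$.
\end{corollary}

\begin{proof}
For a ternary term, $\|u\|\|v\|\|w\|\le n(\|u\|^2+\|v\|^2)$, and $\|u\|^2$ counts the nonzero entries of $u$. So the given schemes satisfy $\gamma/n^3\le n^{\omega_{\ter}-\delta}$.

Assume $\omega_\Z<\omega_{\ter}$. Fix an integer scheme of size $n_0$, rank $n_0^{\tau}$ with $\tau<\omega_{\ter}$, and growth factor $n_0^{3+g}$. Take the Kronecker product of a power of this scheme with a power of one of the given schemes. Let $\theta$ be the share of the first power in the logarithm of the size. The possible values of $\theta$ are dense in $[0,1]$, so~\eqref{eq:growth} gives, for all $\theta\in[0,1]$ and $\eta>0$,
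\[
\omega_\infty\le\max\bigl\{\theta\tau+(1-\theta)(\omega_{\ter}+\eta),\ \ \theta g+(1-\theta)(\omega_{\ter}-\delta)\bigr\}.
\]
Choosing $\theta>0$ small and then $\eta$ small makes both entries less than $\omega_{\ter}$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Change of Basis}

An alternative-basis algorithm~\cite{ks,sp} may have ternary coefficients in its own bases and large coefficients in the standard ones. For unimodular changes of basis, this freedom does not affect the exponent.

\begin{theorem}\label{thm:basis}
Let $G_1,G_2,G_3$ be integer $n^2\times n^2$ matrices of determinant $\pm1$. Suppose that
\[
M_n=\sum_{l=1}^rG_1u_l\otimes G_2v_l\otimes G_3w_l
\]
with ternary vectors $u_l,v_l,w_l$. Then $\omega_{\ter}\le\log_nr$.
\end{theorem}

\begin{proof}
The identity is an integer scheme, so $\omega_\Z\le\log_nr$. It remains to bound $\omega_\infty$. The argument discards the directions in which the factors are long and restores them from rotated copies. It is a Euclidean analogue of the repair of holes by Duan, Wu and Zhou~\cite{dwz}.

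Fix $\varepsilon>0$, and put $m=n^k$ and $a=m\exp(\varepsilon k)$. Say that a real scheme for $M_m$ has \emph{defect at most $\delta$ on side $i$} if there is a subspace of codimension at most $\delta m^2$ onto which every $i$-th factor projects orthogonally with norm at most $a$. Defect $0$ means that all $i$-th factors have norm at most $a$.

The logarithms of the singular values of $G_i$ have mean zero. By Hoeffding's inequality, at most a fraction $\exp(-ck)$ of the singular values of $G_i^{\otimes k}$ exceed $\exp(\varepsilon k)$, where $c>0$ does not depend on $k$. A ternary vector of length $m^2$ has norm at most $m$. Projecting onto the remaining left singular vectors shows that the $k$-th power of the given scheme has defect at most $\exp(-ck)$ on each side.

Now consider any scheme $M_m=\sum_lx_l\otimes y_l\otimes z_l$ with defect at most $1/2$ on the first side, and let $\Pi$ be the corresponding projection. By Lemma~\ref{lem:cover}, there are $s=\lfloor32\ln m\rfloor+1$ symmetries $A_j\otimes B_j\otimes C_j$ of the form~\eqref{eq:sandwich} such that
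\[
S=\sum_{j=1}^sA_j\Pi A_j^{-1}\succeq I .
\]
Since each symmetry fixes $M_m$,
\[
(A_j\Pi A_j^{-1}\otimes I\otimes I)\,M_m=(A_j\Pi\otimes B_j\otimes C_j)\,M_m .
\]
Summing over $j$ and applying $S^{-1}$ on the first side gives
\[
M_m=\sum_{j=1}^s\sum_lS^{-1}A_j\Pi x_l\otimes B_jy_l\otimes C_jz_l .
\]
The maps $A_j,B_j,C_j$ are orthogonal and $S^{-1}$ is a contraction, so this scheme has defect $0$ on the first side. On each of the other sides, intersecting the $s$ images of the old subspace multiplies the defect by at most $s$. In particular, defect $0$ is preserved.

For large $k$ one has $s^2\exp(-ck)\le1/2$, so this step can be applied to the three sides in turn. The result has $s^3r^k$ terms and growth factor at most $s^3r^ka^3$. By~\eqref{eq:growth},
\[
n^{k\omega_\infty}\le s^3r^k\exp(3\varepsilon k).
\]
Since $s=O(k)$, letting $k\to\infty$ and then $\varepsilon\to0$ gives $\omega_\infty\le\log_nr$.
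\end{proof}

\subsection{Repeated Multiplications}

Write $q\odot M_n$ for the direct sum of $q$ copies of $M_n$, which describes $q$ independent products. For large $q$ the real condition disappears. The proof uses progression-free sets, which Coppersmith and Winograd~\cite{cw} brought into the subject, to absorb large scalars.

\begin{theorem}\label{thm:batch}
For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge2$ and $q\ge n^C$,
\[
q\,(n^{\omega_\Z}-1)\ \le\ R_\Z(q\odot M_n)\ \le\ R_{\ter}(q\odot M_n)\ \le\ C\,q\,n^{\omega_\Z+\varepsilon}.
\]
\end{theorem}

\begin{proof}
The lower bound is Sch\"onhage's argument~\cite{schoenhage}. If $r=R_\Z(q\odot M_n)$, then $q$ products of size $n^{k+1}$ reduce to $\lceil r/q\rceil$ batches of $q$ products of size $n^k$. Hence $R_\Z(q\odot M_{n^k})\le q\lceil r/q\rceil^k$, and $n^{\omega_\Z}\le\lceil r/q\rceil$.

For the upper bound, fix an integer scheme of size $n_0$ and rank $r_0\le n_0^{\omega_\Z+\varepsilon/2}$. Let the integer $B\ge2$ bound the absolute values of its coefficients. Its $j$-th power $M_m=\sum_lu_l\otimes v_l\otimes w_l$, where $m=n_0^j$, has coefficients bounded by $B^j$. Put $L=B^{3j}$. By Behrend's theorem~\cite{behrend}, there is a set $\Lambda\subseteq\{1,\dots,L\}$ of size at least $L\,2^{-O(\sqrt{\log L})}=L\,2^{-O(\sqrt j)}$ in which $x+y=2z$ only if $x=y=z$.

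Let $\zeta$ be a primitive $2L$-th root of unity and let $\chi_t=(\zeta^{tx})_{x\in\Lambda}$. Since $|x+y-2z|<2L$, the average of $\chi_t\otimes\chi_t\otimes\chi_{-2t}$ over $0\le t<2L$ is the diagonal tensor on $\Lambda$. Therefore
\[
|\Lambda|\odot M_m=\sum_{t=0}^{2L-1}\sum_l
\frac{\chi_t\otimes u_l}{B^j}\otimes\frac{\chi_t\otimes v_l}{B^j}\otimes\frac{\chi_{-2t}\otimes w_l}{2B^j}.
\]
All coefficients lie in the unit disc, so the real part of each term is a sum of four bounded terms. The tensor thus has bounded rank at most $8Lr_0^j$. Its integer rank is at most $|\Lambda|r_0^j$. By Theorem~\ref{thm:main}, for large $j$,
\[
\AR_{\ter}(|\Lambda|\odot M_m)\le8Lr_0^j<|\Lambda|\,m^{\omega_\Z+\varepsilon}.
\]
Some power of this tensor is therefore a batch $q_1\odot M_{n_1}$ with ternary rank at most $q_1n_1^{\omega_\Z+\varepsilon}$.

Given $n$, put $k=\lceil\log_{n_1}n\rceil$. If $C$ is large enough, then $q\ge n^C$ implies $q\ge q_1^k$. Pad the matrices to size $n_1^k\le n_1n$, split the products into at most $2q/q_1^k$ batches, and apply the $k$-th power of the last scheme to each. This uses at most $2q(n_1n)^{\omega_\Z+\varepsilon}$ terms.
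\end{proof}

\subsection{Counting Additions}

Consider bilinear programs whose linear steps use only additions, subtractions and sign changes. Such a program is \emph{cancellation-free} if the two operands of each addition or subtraction depend on disjoint sets of matrix entries or, in the output stage, on disjoint sets of products. Replacing subexpressions $x_i\pm x_j$ of a ternary scheme by fresh variables, as in~\cite{perminov58}, always gives a program of this kind.

\begin{corollary}\label{cor:cse}
When all operations are counted, the exponent of these programs for $n\times n$ matrix multiplication is $\omega_\Z$. The exponent of the cancellation-free ones is $\max\{\omega_\infty,\omega_\Z\}$.
\end{corollary}

\begin{proof}
Expanding a program gives an integer scheme with the same number of products. The scheme is ternary if the program is cancellation-free. Together with Theorem~\ref{thm:main}, this proves the lower bounds.

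Conversely, fix an integer scheme of size $n_0$ and rank $r\ge n_0^2$. Evaluate each of the three linear maps of its $k$-th power one Kronecker factor at a time, as in the usual recursion. There are $k$ stages with at most $r^k$ values each, and each value costs $O(1)$ operations. The operands of a value in stage $i$ depend on variables with different $i$-th indices. For a ternary scheme each operand is used once, so the program is cancellation-free. The total is $O(kr^k)$ operations for size $n_0^k$, and other sizes follow by padding.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} changes what a search has to deliver when the goal is an exponent. A numerical solution needs no discretization, provided its growth factor is at most $n^3$ times its rank. A solution that Hensel-lifts indefinitely needs no rational reconstruction. Solutions are required over the reals and at every prime, but they may have different sizes and be unrelated to each other. A single rational scheme covers all but finitely many primes. The statement is modelled on local--global principles in number theory, such as Rumely's~\cite{rumely}. That theorem concerns an irreducible variety and produces algebraic integers. Here no geometric hypothesis is needed, at the price of passing to Kronecker powers.

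The results have three limits. First, they are asymptotic. The constant in Lemma~\ref{lem:mult} is very large, and no record for a small format follows. Second, the condition at a prime concerns $p$-adic integers. The proof does not accept a scheme that is valid only modulo $p$.

Third, the equality $\omega_{\ter}=\omega_\Z$ for a single product is not proved. By Theorem~\ref{thm:growth}, it is equivalent to a statement about real schemes: for every $\varepsilon>0$, some $M_n$ has a real scheme with $r\le n^{\omega_\Z+\varepsilon}$ and $\gamma\le n^3r$. Corollary~\ref{cor:sparse} gives a sufficient condition in terms of sparsity. By Corollary~\ref{cor:cse}, the same equality decides whether programs without cancellation lose anything in the exponent.

\section{Conclusion}

The ternary asymptotic rank of an integer 3-tensor is the maximum of its local asymptotic ranks, one for each prime and one for the interval $[-1,1]$. For matrix multiplication, numerical growth is the only possible source of a gap between the ternary and integer exponents. A unimodular change of basis cannot narrow such a gap, and amortization over large batches removes it. The remaining questions are whether nearly optimal real schemes can always be chosen with $\gamma\le n^3r$, and whether the $p$-adic conditions can be replaced by conditions over finite fields.

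\appendix
\section{Two Lemmas on Random Rotations}

The first lemma uses the randomized flattening transform of Ailon and Chazelle~\cite{ac}.

\begin{lemma}\label{lem:flat}
Let $\mathcal X$ be a nonempty finite set of real $m\times m$ matrices. There are orthogonal matrices $P_1,P_2,P_3$ such that, for all $X\in\mathcal X$, every entry of $P_1XP_2^\top$, $P_2XP_3^\top$ and $P_3XP_1^\top$ has absolute value at most
\[
4\ln\bigl(13m^2|\mathcal X|\bigr)\,\frac{\|X\|}{m}.
\]
\end{lemma}

\begin{proof}
The Hartley matrix, $H_{ab}=m^{-1/2}\bigl(\cos\frac{2\pi ab}{m}+\sin\frac{2\pi ab}{m}\bigr)$, is orthogonal and satisfies $|H_{ab}|\le\sqrt{2/m}$. Put $P_i=HD_i$, where the $D_i$ are diagonal matrices of independent uniform signs. Hoeffding's inequality for such signs $\sigma_b$ states that
\[
\Pr\Bigl[\,\bigl|\textstyle\sum_b\sigma_bc_b\bigr|>\lambda\|c\|\Bigr]\le2\exp(-\lambda^2/2).
\]
Outside an event of probability $2m^2\exp(-\lambda^2/2)$, each entry of $XP_2^\top$ is at most $\lambda\sqrt{2/m}$ times the norm of the corresponding row of $X$ in absolute value. Each column of $XP_2^\top$ then has norm at most $\lambda\sqrt{2/m}\,\|X\|$. Condition on $P_2$ and apply the inequality again. Outside a second event of the same probability, each entry of $P_1XP_2^\top$ is at most $2\lambda^2\|X\|/m$ in absolute value.

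Over all $X$ and all three pairs, the failure probability is at most $12m^2|\mathcal X|\exp(-\lambda^2/2)$. This is less than $1$ for $\lambda^2=2\ln(13m^2|\mathcal X|)$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $m\ge2$, let $s=\lfloor32\ln m\rfloor+1$, and let $\Pi$ be an orthogonal projection of rank at least $m^2/2$ on the space of real $m\times m$ matrices. There are maps $A_1,\dots,A_s$, each of the form $X\mapsto PXQ^\top$ with $P$ and $Q$ orthogonal, such that $\sum_jA_j\Pi A_j^{-1}\succeq I$.
\end{lemma}

\begin{proof}
Choose all the matrices $P$ and $Q$ independently from the Haar measure. For every matrix $Y$, the expectation of $PYP^\top$ is $(\operatorname{tr}Y/m)I$. Writing $\Pi$ as a sum of Kronecker products shows that the expectation of $A_j\Pi A_j^{-1}$ is $(\operatorname{tr}\Pi/m^2)I\succeq I/2$.

The matrix Chernoff bound~\cite[Theorem~1.1]{tropp} implies the following. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $1$, and let $\mu$ be the least eigenvalue of its expectation. Then the least eigenvalue of $S$ exceeds $\mu/2$ with probability at least $1-d\exp(-\mu/8)$.

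Here $d=m^2$ and $\mu\ge s/2>16\ln m$. So this probability is positive, and $\mu/2\ge1$.
\end{proof}

\end{document}
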